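# Sequential Monte Carlo minimization of smooth additive costs with noisy observations: the whole path converges at the optimal rate, uniformly in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo minimization (SMCM) algorithms search for the minimizer of a growing cost function by selecting and extending $M$ random paths. The convergence theorem of Míguez (2010) shows that some particle approaches the last state of a minimizing path as time and the number of particles grow. It does not identify that particle, and it leaves open the convergence of the path itself. We introduce a selection rule under which the least-cost path approximates every state of the global minimizer with mean error at most $KM^{-1/(2n)}$. Here $n$ is the state dimension, and $K$ depends neither on time nor on the horizon. We assume a smooth additive cost, a rough localization of its minimizers, independent observations with nondegenerate densities, and a marginal cost whose gradient in the observation determines the current state. No convexity, growth condition or stationarity is assumed. The rate is optimal among algorithms that place their particles before querying the new marginal cost.

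**Keywords:** Sequential Monte Carlo; Stochastic optimization; Nonconvex optimization; Sequence estimation; Uniform convergence

## 1. Introduction

We study the approximation of the global minimizer of a cost function $C_T(x_{1:T})$ that gains one term, and one unknown state, with each observation. A sequential Monte Carlo minimization (SMCM) algorithm [1] keeps $M$ candidate paths. It repeatedly selects some of them and extends them at random, and it returns the cheapest one.

The main theorem of Míguez [1, Proposition 1] applies to arbitrary recursive costs whose minimizers follow a rough dynamical model. It states that the particle nearest to the last state of a minimizer approaches that state in probability, when first the numbers of particles and then time tend to infinity. Finding this particle requires knowing the minimizer. The stronger question of whether the returned path converges to the minimizing path is posed in [1, Section 4.1] and set aside, because later observations change the optimal past while sampled states are never revised.

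Míguez, Crisan and Djurić [2] later proved almost sure convergence of two particle approximations of the maximum a posteriori (MAP) path, together with bounds on the number of particles needed; see also [3]. These results concern records of fixed length. The rates in [4] concern a static unknown. Long-horizon stability of the exact minimizer has been established under strong convexity [5,6], locally under uniform second-order conditions [7], and for mechanical actions on the torus with i.i.d. random potentials [8,9]. We know of no published horizon-independent error bound for the path returned by a particle algorithm on a general smooth nonconvex additive cost.

The main contribution of this paper is such a bound, with the optimal dependence on $M$. For smooth additive costs with roughly localized minimizers and noisy, fully informative observations (Assumptions 1–4), it strengthens the conclusion of [1] in three ways:

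- It concerns the output of the algorithm, rather than the nearest particle.
- It holds at every time along the path, rather than only at the last one.
- A fixed population of order $\varepsilon^{-2n}$ gives mean error $\varepsilon$ for all horizons, and this order is necessary.

The theorem of [1] allows more general costs, so its hypotheses are not contained in ours. Section 4.3 shows that some restriction is unavoidable for a bound on the output.

Section 2 fixes the notation and Section 3 describes the algorithm. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the appendices.

## 2. Notation

States lie in $\mathbb R^n$ and observations in $\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. Time intervals such as $[s,v]$ consist of integers. We abbreviate probability density function and probability mass function to pdf and pmf. In $\mathbb E[\,\cdot\mid y]$ the observations are fixed and only the algorithm is random, whereas $\mathbb E$ averages over both.

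The letter $K$ denotes a positive constant that may change from line to line. It depends only on $n,d$ and the constants $L,R,F,\sigma,\gamma$ introduced below, and never on $t$, $T$ or $M$.

## 3. Sequential Monte Carlo minimization

### 3.1. Cost functions

We consider additive costs without a forgetting factor,
$$
C_T(x_{1:T})=\sum_{t=1}^T c_t(x_{t-1},x_t,y_t),
$$
where $c_1$ does not depend on its first argument. The marginal costs $c_t(x,z,y)$ may be nonconvex and may vary with $t$.

### 3.2. Algorithm

The user supplies a rough estimate $h_t(y_t)$ of the optimal state, a bound $R$ on its error, and a bound $L$ on the derivatives of the marginal costs. Let
$$
\mathcal X_t=B(h_t(y_t),R+1).
$$
The propagation pdf $\rho_t(\cdot\mid x)$ may be any density that vanishes outside $\mathcal X_t$ and is at least $\gamma>0$ on $\mathcal X_t$, for instance the uniform one.

1. **Initialization.** Draw $M$ independent points $x_1^{(i)}\sim\rho_1$ and compute their costs $C_1^{(i)}$.
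2. **Recursive step.** Given the paths and costs at time $t$, do the following independently for $i=1,\dots,M$.
   - **(a) Selection.** Draw an *anchor* $b$ uniformly from $\mathcal X_t$ and choose as parent
   $$
   i'\in\arg\min_{1\le j\le M}\big\{C_t^{(j)}+L|x_t^{(j)}-b|^2\big\}.\tag{1}
   $$
   - **(b) Propagation.** Append $x_{t+1}^{(i)}\sim\rho_{t+1}(\cdot\mid x_t^{(i')})$ to the path of the parent, and set
   $$
   C_{t+1}^{(i)}=C_t^{(i')}+c_{t+1}(x_t^{(i')},x_{t+1}^{(i)},y_{t+1}).
   $$

The output at time $T$ is the path $\hat x_{1:T}$ of least cost. Ties go to the smallest index.

### 3.3. Related methods

This is an SMCM algorithm in the sense of [1, Sections 3.2–3.3]. Its selection function is the identity, and its selection pmf gives each particle the fraction of $\mathcal X_t$ on which it wins (1). That fraction may be zero. Retaining the functions that are active at trial points is familiar in max-plus dynamic programming [10], and sampling by perturbed minimization appears in [11].

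Each step evaluates the marginal cost $M$ times, against $M^2$ times for a Viterbi search over the particles [3]. A direct implementation of (1) still takes $O(nM^2)$ arithmetic operations. No derivatives are computed, no sampled state is revised, and the horizon need not be known.

## 4. Uniform convergence

### 4.1. Cost minimizers

Let $x^*_{1:T}$ be a global minimizer of $C_T$ over $(\mathbb R^n)^T$. Both $x_t^*$ and $\hat x_t$ depend on $T$, although we omit this from the notation.

With $M$ fixed, the excess cost of $\hat x$ generally grows linearly in $T$. For large $T$, an excess of that size is compatible with an error of order one at any given time. A bound on the total cost therefore cannot by itself answer the question of [1].

### 4.2. Assumptions and notations

Fix $L,F\ge1$, $R\ge0$ and $0<\sigma\le1/L$.

**Assumption 1.** The observations are independent. Their pdf's $f_t$ satisfy, for some points $\mu_t\in\mathbb R^d$,
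$$
F^{-1}\mathbf 1_{B(\mu_t,\sigma)}(y)\le f_t(y)\le F(1+|y-\mu_t|)^{-d-1}.
$$

The sequence $\mu_t$ is arbitrary and unknown to the algorithm. Gaussian noise of any fixed positive variance is allowed, and so is uniform noise on a ball of any fixed radius. Let $\mathcal Y_t$ be the closed $\sigma$-neighbourhood of the support of $y_t$.

**Assumption 2.** The maps $h_t:\mathbb R^d\to\mathbb R^n$ are $L$-Lipschitz. For all $T$ and all $y_{1:T}\in\prod_t\mathcal Y_t$, the cost $C_T$ attains its minimum, and every minimizer satisfies $|x_t^*-h_t(y_t)|\le R$ for all $t$.

Let $\mathcal D_t$ be the set of triples $(x,z,y)$ such that $y\in\mathcal Y_t$, $|z-h_t(y)|\le R+3$ and, if $t>1$, $|x-h_{t-1}(y')|\le R+3$ for some $y'\in\mathcal Y_{t-1}$.

**Assumption 3.** Each $c_t$ is of class $C^3$. Its derivatives of orders one, two and three have operator norm at most $L$ on $\mathcal D_t$.

**Assumption 4.** Whenever $(x,z,y)$ and $(x',z',y)$ belong to $\mathcal D_t$,
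$$
|\nabla_yc_t(x,z,y)-\nabla_yc_t(x',z',y)|\ge|z-z'|/L.
$$

For $c_t=g_t(x,z)+\frac12|y-\phi_t(z)|^2$, Assumption 4 says that the sensor $\phi_t$ is injective with an $L$-Lipschitz inverse. It places no condition on $g_t$.

### 4.3. Convergence of the whole path

Our main result is the following.

**Proposition 1.** *Under Assumptions 1–4, the minimizer of $C_T$ is almost surely unique. There are functions $\Gamma_{t,T}$ of the observations, not depending on $M$, such that the algorithm of Section 3.2 satisfies*
$$
\mathbb E\big[|\hat x_t-x_t^*|^2\mid y\big]\le\Gamma_{t,T}\,M^{-1/n}\qquad(M\ge1,\ 1\le t\le T),\tag{2}
$$
*and $\sup_{t\le T<\infty}\mathbb E\,\Gamma_{t,T}^{\,q}<\infty$ for every $0<q<1$. In particular,*
$$
\sup_{T\ge1}\ \max_{1\le t\le T}\ \mathbb E|\hat x_t-x_t^*|\le KM^{-1/(2n)}.\tag{3}
$$
*Moreover,*
$$
\mathbb E\big[C_T(\hat x)-C_T(x^*)\mid y\big]\le KTM^{-1/n}.\tag{4}
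$$

Thus any $M\ge(K/(\varepsilon\delta))^{2n}$ gives $\mathbb P(|\hat x_t-x_t^*|>\varepsilon)\le\delta$ for every pair $t\le T$. The case $t=T$ implies the conclusion of [1, Proposition 1] for this algorithm, with no limit in time.

The proof, in Appendix A, has two parts. First, rule (1) makes the output nearly optimal on every time interval, up to terms quadratic in its errors at the two ends. Second, because of the noise, a long interval is very unlikely to admit a cheap path that stays away from $x^*$ throughout. Applying these facts on intervals of doubling length eliminates the end terms.

The rates (3) and (4) cannot be improved.

**Proposition 2.** *Consider any algorithm that, at each time $t$, forms $M$ paths by extending paths held at time $t-1$, and that returns one of its paths at time $T$. It may know all observations and $c_1,\dots,c_{t-1}$, but it must choose the parents and the new states without information on $c_t,c_{t+1},\dots$. For every $M$ and every even $T$, there is a problem satisfying Assumptions 1–4, with constants depending only on $n$, for which*
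$$
\frac1T\sum_{t=1}^T\mathbb E|\hat x_t-x_t^*|\ge\frac{M^{-1/(2n)}}6,
\qquad
\mathbb E\big[C_T(\hat x)-C_T(x^*)\big]\ge\frac{TM^{-1/n}}{72}.
$$

The proof is in Appendix B.

Assumption 1 cannot simply be dropped, even for $T=1$. Take $y_1=0$ and
$$
c_1(z,y)=g(z)-\langle y,z\rangle-\varepsilon^3\psi((z-u)/\varepsilon).
$$
Here $g\ge0$ is smooth, vanishes on $B(0,1)$ and grows quadratically, and $\psi\ge0$ is a smooth bump supported in $B(0,1)$ with a unique maximum at $0$. For $|u|,\varepsilon\le1/2$, Assumptions 2–4 hold with fixed constants and the minimizer is $u$. If $u$ is uniform on $B(0,1/2)$, then $M$ evaluations all miss the bump with probability at least $1-M(2\varepsilon)^n$. Letting $\varepsilon\to0$ shows that the worst-case error does not tend to zero with $M$.

## 5. Examples

In both examples $y_t=s_t+v_t$, where the $v_t$ are i.i.d. and the signal $s_t$ is deterministic. A random signal independent of the noise is handled by conditioning. The signal need not follow the model $a_t$ used in the cost. We take $c_1=\frac12|y-z|^2$.

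### 5.1. Nonlinear dynamics with a robust transition cost

Let $s_t$ be arbitrary, possibly unbounded, and let the noise be nondegenerate Gaussian. Take
$$
c_t(x,z,y)=\tfrac12|y-z|^2+\omega\log\big(1+|z-a_t(x)|^2\big),\qquad\omega>0.
$$
Costs of this form arise in MAP estimation with Student-$t$ state noise. Suppose that the first three derivatives of $a_t$ are uniformly bounded, as they are for the map $x/2+25x/(1+x^2)+8\cos(1.2t)$ of [1, Section 5.1].

The first three derivatives of the second term are then bounded by some $G$. The cost is coercive, and its first-order conditions give $|x_t^*-y_t|\le2G$. All the assumptions hold with $h_t(y)=y$ and $R=2G$. The cost is nonconvex for $\omega>4$ and $T\ge2$, and $a_t$ may be expanding.

### 5.2. Nonlinear least squares

Let $s_t$ be bounded and let the noise be uniform on a ball. Take
$$
c_t(x,z,y)=\tfrac12|y-z|^2+\omega|z-a_t(x)|^2,
$$
where $a_t$ and its first three derivatives are uniformly bounded. Let $r=\max_t|x_t^*|$. Replacing a state of norm $r$ by $0$ cannot lower the cost, so $r^2\le A(1+r)$ for some $A$ independent of $T$. All the assumptions therefore hold with $h_t=0$, for every $\omega>0$.

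## 6. Conclusions

Under Assumptions 1–4, the path-convergence question of [1] has a positive answer. An SMCM algorithm with a fixed population approximates each state of the global minimizer at the optimal rate, whatever the horizon.

The constants produced by the proof are very large and are not a practical guide to choosing $M$. The result does not cover nonadditive costs or noninjective sensors, such as the sensors used in the simulations of [1].

## Appendix A. Proof of Proposition 1

Fix $T$. We first enlarge the sampling sets so that they are piecewise constant in the observations. Choose a maximal $\sigma$-separated subset of the support of $y_t$ that contains $\mu_t$. Let $\nu_t=\mu_t$ if $y_t\in B(\mu_t,\sigma)$, and otherwise let $\nu_t$ be a point of this subset nearest to $y_t$. Put
$$
\mathcal Z_t=B(h_t(\nu_t),R+2),\qquad\mathcal Z_0=\{0\},\qquad D=2R+4.
$$
Since $|y_t-\nu_t|\le\sigma\le1/L$,
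$$
B(x_t^*,1)\subset\mathcal X_t\subset\mathcal Z_t\subset B(h_t(y_t),R+3).
$$
All paths below take values in the sets $\mathcal Z_t$, whose diameters are at most $D$.

For a path $x$, write $\Delta(x)=C_T(x)-C_T(x^*)$ and $e_t=x_t-x_t^*$. We omit $y_t$ from $c_t$ when it is fixed. Let $p_0=p_T=0$ and $p_t=\nabla_xc_{t+1}(x_t^*,x_{t+1}^*)$ for $0<t<T$. Define
$$
q_t(x_{t-1},x_t)=c_t(x_{t-1},x_t)-c_t(x^*_{t-1},x^*_t)-\langle p_{t-1},e_{t-1}\rangle+\langle p_t,e_t\rangle .
$$
Set $e_t=0$ and $q_t=0$ outside $[1,T]$. Because $x^*$ is a stationary point of $C_T$, both $q_t$ and its gradient vanish at $x^*$. Hence
$$
\Delta(x)=\sum_tq_t,\qquad|q_t|\le\tfrac L2(|e_{t-1}|^2+|e_t|^2).\tag{A.1}
$$

For $s<v$, let $x[s,v]$ be the path equal to $x$ on $[s,v]$ and to $x^*$ elsewhere. By (A.1),
$$
\Big|\Delta(x[s,v])-\sum_{t=s+1}^vq_t(x_{t-1},x_t)\Big|\le\tfrac L2(|e_s|^2+|e_v|^2).\tag{A.2}
$$
For $1\le s<v\le T$, apply this to $[0,s]$, $[s,v]$ and $[v,T+1]$. As $\Delta\ge0$, we obtain
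$$
\Delta(x[s,v])\le\Delta(x)+L(|e_s|^2+|e_v|^2).\tag{A.3}
$$

### A.1. Auxiliary results

#### A.1.1. Near-optimality of the output on every interval

Write $\hat e_t=\hat x_t-x_t^*$.

**Lemma 1.** *There are random variables $\delta_t$, equal to zero outside $[1,T]$, with $\mathbb E[\delta_t^2\mid y]\le KM^{-1/n}$, and a constant $K_0\ge1$, such that for all integers $s<v$,*
$$
\Delta(\hat x[s,v])\le K_0\Big(|\hat e_s|^2+|\hat e_v|^2+\sum_{t=s+1}^v\delta_t^2\Big).
$$

**Proof.** For particle $i$ at time $t$, let $e_t^{(i)}=x_t^{(i)}-x_t^*$, and let
$$
Q_t^{(i)}=C_t^{(i)}-C_t(x^*_{1:t})+\langle p_t,e_t^{(i)}\rangle.
$$
This is the sum $q_1+\dots+q_t$ along its path. Put
$$
\Phi_t=\min_i\{Q_t^{(i)}+2L|e_t^{(i)}|^2\},\qquad\Phi_0=0.
$$

Call $w=b-x_t^*+p_t/(2L)$ the *offset* of an anchor $b\in\mathcal X_t$. Note that $|w|\le D$. Up to a term common to all particles, the objective in (1) equals $Q_t^{(j)}+L|e_t^{(j)}-w|^2$. Since
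$$
\tfrac12|e|^2-|w|^2\le|e-w|^2\le2|e|^2+2|w|^2,
$$
the selected parent satisfies $Q_t^{(i')}+\frac L2|e_t^{(i')}|^2\le\Phi_t+3L|w|^2$.

Let $w_t^{(i)}$ be the offset that selected the parent of the time-$t$ particle $i$, with $w_1^{(i)}=0$. By (A.1),
$$
Q_t^{(i)}\le\Phi_{t-1}+3L|w_t^{(i)}|^2+\tfrac L2|e_t^{(i)}|^2.\tag{A.4}
$$

Let $r_j=2^{-j}/(2\sqrt n)$ for $j\ge0$. Say that level $j$ is *filled* at time $t$ if, for each sign vector $\epsilon\in\{\pm1\}^n$, some particle has $|w_t^{(i)}|\le r_j$ and $\epsilon_l(e_t^{(i)})_l\in[r_j,2r_j]$ for every coordinate $l$. Only finitely many levels can be filled. Let $\delta_t=2r_j$ for the first unfilled level $j$.

The required anchor ball lies in $\mathcal X_{t-1}$ because $|p_{t-1}|\le L$, and the required cube of states lies in $\mathcal X_t$. Given $y$ and the earlier particles, each new particle therefore meets the condition for a given $\epsilon$ independently, with probability at least $r_j^{2n}/K$. Thus
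$$
\mathbb E[\delta_t^2\mid y]\le\sum_{j\ge0}2^{n+2}r_j^2\exp(-Mr_j^{2n}/K)\le KM^{-1/n}.
$$
Some particle has $|w_t^{(i)}|+|e_t^{(i)}|\le K\delta_t$: use the level preceding the first unfilled one, or any particle if level $0$ is unfilled. So (A.4) gives
$$
\Phi_t\le\Phi_{t-1}+K\delta_t^2.\tag{A.5}
$$

Let $\hat Q_t$ be the partial sums of the $q_r$ along $\hat x$. Every prefix of $\hat x$ was a particle, and $\hat x$ has least final cost. Hence
$$
\Phi_s\le\hat Q_s+2L|\hat e_s|^2,\qquad\hat Q_T\le\Phi_T.\tag{A.6}
$$
For $1\le v<T$, the prefix $\hat x_{1:v}$ won a selection, with some offset $\hat w$. Therefore, for every $i$,
$$
\hat Q_v\le Q_v^{(i)}+L|e_v^{(i)}|^2-2L\langle\hat w,e_v^{(i)}-\hat e_v\rangle .
$$
Put $r=\max(|\hat e_v|,\delta_v)$. If $r\le r_0$, the level with $r\le r_j<2r$ is filled. Choose from it a particle whose signs match those of $\hat w$, so that the inner product is nonnegative. If $r>r_0$, choose any particle; all the vectors involved have norm at most $D\le Kr$. In either case (A.4) yields
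$$
\hat Q_v\le\Phi_{v-1}+K(|\hat e_v|^2+\delta_v^2).\tag{A.7}
$$

For $0\le s<v\le T$, relations (A.5)–(A.7) give
$$
\hat Q_v-\hat Q_s\le K\Big(|\hat e_s|^2+\mathbf 1_{\{v<T\}}|\hat e_v|^2+\sum_{t=s+1}^v\delta_t^2\Big).
$$
Since $q_t=0$ outside $[1,T]$, the lemma follows from (A.2). ∎

#### A.1.2. Quadratic growth created by the observations

The next lemma adapts two classical ideas: perturbed minimization principles [12] and the measure estimate for points of contact with paraboloids [13].

**Lemma 2.** *Let $\mathcal K$ be compact, and let $B_t$, $t\in J$, be finitely many closed balls of radius $\sigma$ in $\mathbb R^d$. Let $G(x,y)=G_0(x)+\sum_{t\in J}G_t(x,y_t)$ be continuous on $\mathcal K\times\prod_tB_t$. Suppose that each $G_t(x,\cdot)$ is $C^2$, with first and second derivatives bounded by $L$. For $0<\tau\le\sigma/(4L)$, call $\bar y$ a contact point if some $\bar x\in\mathcal K$ satisfies*
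$$
G(x,\bar y)-G(\bar x,\bar y)\ge\tfrac\tau4|\nabla_yG(x,\bar y)-\nabla_yG(\bar x,\bar y)|^2\quad\text{for all }x\in\mathcal K.
$$

*(a) There is a contact point with each $\bar y_t$ within $\tau L$ of the centre of $B_t$.*

*(b) If there is only one ball, all its points outside a set of Lebesgue measure at most $K\tau$ are contact points.*

**Proof.** Let $B_t'$ be concentric with $B_t$, of radius $\sigma-3\tau L$. For $b\in\prod_tB_t'$, let $(\bar x,\bar y)$ minimize
$$
\Psi_b(x,y)=G(x,y)+|y-b|^2/(2\tau).
$$
Comparison with $y_t=b_t$ gives $|\bar y_t-b_t|\le2\tau L$, so $\bar y$ is interior. Hence $b=\bar y+\tau\nabla_yG(\bar x,\bar y)$, and $|\bar y_t-b_t|\le\tau L$.

Put $\tau'=\tau/(1+\tau L)\ge\tau/2$. The Hessian of $\Psi_b$ in $y$ is at most $1/\tau'$. A gradient step in $y$ with step size $\tau'$ that stays in the domain thus lowers $\Psi_b$ by at least $\frac{\tau'}2|\nabla_y\Psi_b|^2$.

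At $(x,\bar y)$ this gradient is $\xi=\nabla_yG(x,\bar y)-\nabla_yG(\bar x,\bar y)$. The step stays in the domain because $|\xi_t|\le2L$. Therefore
$$
\Psi_b(\bar x,\bar y)\le\Psi_b(x,\bar y)-\tau'|\xi|^2/2,
$$
and $\bar y$ is a contact point. Taking $b_t$ to be the centre of $B_t$ proves (a).

For (b), let $(\bar x',\bar y')$ correspond to another point $b'$. The gradient of $\Psi_{b'}$ at $(\bar x,\bar y)$ is $(b-b')/\tau$. The step ends within $\tau L$ of the segment joining $b$ to $b'$, so it stays in the ball. Thus
$$
\Psi_{b'}(\bar x',\bar y')\le\Psi_{b'}(\bar x,\bar y)-\frac{\tau'}{2\tau^2}|b-b'|^2.
$$
Adding the symmetric inequality gives $\langle\bar y-\bar y',b-b'\rangle\ge|b-b'|^2/(1+\tau L)$. So $\bar y\mapsto b$ is a well-defined $(1+\tau L)$-Lipschitz map from the compact set of all points $\bar y$ so obtained onto $B_t'$. This set has measure at least
$$
(1+\tau L)^{-d}\operatorname{vol}(B_t')\ge\operatorname{vol}(B_t)-K\tau.\qquad∎
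$$

For an interval $W=[a,a']\subset[0,T]$, consider the local cost $C_W=\sum_{t=a+1}^{a'}c_t$ on $\prod_{t\in W}\mathcal Z_t$. For $a<t\le a'$, let $\Lambda_t^W$ be the least $\lambda\ge1$ such that
$$
|x_t-x_t^\circ|^2\le\lambda\,\big(C_W(x)-C_W(x^\circ)\big)\tag{A.8}
$$
for all paths $x$ and all minimizers $x^\circ$ of $C_W$. It is infinite if there is no such $\lambda$. It depends only on the observations in $W$. Write $\Lambda_t=\Lambda_t^{[0,T]}$.

The following bound is a counterpart of the nondegeneracy estimate of Khanin and Zhang [8]; see also [9, Proposition 3.3].

**Lemma 3.** *For every $\lambda>0$, $\mathbb P(\Lambda_t^W>\lambda)\le K/\lambda$. In particular, $x^*$ is almost surely unique.*

**Proof.** We may assume that $\tau=4L^2/\lambda\le\sigma/(4L)$. Fix all observations except $y_t$, and fix a possible value $\nu$ of $\nu_t$. This fixes the domain of $C_W$.

Apply Lemma 2(b) to $C_W$ on $B(\nu,\sigma)$. By Assumption 4, (A.8) holds at every contact point. So the set of $y_t$ with $\nu_t=\nu$ and $\Lambda_t^W>\lambda$ has measure at most $K/\lambda$. On this set, $f_t\le K(1+|\nu-\mu_t|)^{-d-1}$. These last bounds have sum at most $K$, because the points $\nu$ are $\sigma$-separated. ∎

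#### A.1.3. Two deterministic inequalities

The first inequality converts growth at individual times into growth of a sum. It is of Hardy type, in the spirit of the weights built from Green functions in [14].

**Lemma 4.** *Let $H(u)=\sum_{t=2}^\ell H_t(u_{t-1},u_t)$, where the $H_t$ are quadratic forms. Suppose that $|u_t|^2/\lambda_t\le H(u)\le L|u|^2$ for all $u$ and $t$, where $0<\lambda_t<\infty$. Then*
$$
H(u)\ge\sum_{t=2}^\ell\frac{|u_{t-1}|^2+|u_t|^2}{2L(\lambda_{t-1}+\lambda_t)^2}.
$$

**Proof.** Let $P_t$ be the minimum of $H$ with $u_t$ fixed, and $O_t$ its minimum with $w=(u_{t-1},u_t)$ fixed. Let $V_t$ and $U_t$ be the minima of $\sum_{s\le t}H_s$ and $\sum_{s>t}H_s$ with $u_t$ fixed. Then $P_t=V_t+U_t$ and $O_t=V_{t-1}+H_t+U_t$. Telescoping gives
$$
\sum_{t=2}^\ell\big(O_t-\tfrac12P_{t-1}-\tfrac12P_t\big)=H-\tfrac12P_1-\tfrac12P_\ell\le H.
$$
Write $O_t=\langle w,Aw\rangle$ with $A$ symmetric. The eigenvalues of $A$ lie between $(\lambda_{t-1}+\lambda_t)^{-1}$ and $L$. Let $Aw=(g_1,g_2)$. Replacing $u_{t-1}$ by $u_{t-1}-g_1/L$ shows that $P_t\le O_t-|g_1|^2/L$. Similarly, $P_{t-1}\le O_t-|g_2|^2/L$. Each summand is therefore at least $|Aw|^2/(2L)$, which gives the claim. ∎

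The second inequality is the standard hole-filling iteration. Related inequalities are used for convex costs in [5].

**Lemma 5.** *Let $u_i\ge0$, $S_j=\sum_{|i|\le j}u_i$, $A\ge0$ and $0<\alpha<L$. If $\alpha S_j\le A+L(u_{-j}+u_j)$ for $1\le j\le2m$, then*
$$
S_m\le(1-\alpha/L)^mS_{2m}+A/\alpha.
$$

**Proof.** The hypothesis reads $S_{j-1}\le(1-\alpha/L)S_j+A/L$. Iterate it $m$ times. ∎

#### A.1.4. Cheap paths must approach the minimizer

Fix $\theta=1/(8K_0)$. Call a path $x$ *detached on* an interval $I$ if
$$
|e_t|^2>\theta\Delta(x)\quad\text{for all }t\in I.
$$

We first construct blocks of observations that force all the relevant paths close together, whatever the other observations are. They play the role of the barriers used for finite-state Viterbi paths [15].

**Lemma 6.** *There are constants $m_0,N_0\in\mathbb N$ and $\beta\in(0,1)$ with the following property. Let $m\ge m_0$, and let $J\subset[1,T]$ be an interval of $\ell=(3N_0+2)(4m+3)$ points. There is an event $\mathcal B_J$, determined by the observations in $J$, with $\mathbb P(\mathcal B_J)\ge\exp(-Km\log m)$. On this event, for every interval $W\supset J$, every minimizer $x^\circ$ of $C_W$ and every path $x$ detached on $J$, some $t\in J$ satisfies*
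$$
\Delta(x)+|x_t-x_t^*|^2+|x_t^\circ-x_t^*|^2\le K\beta^m.
$$

**Proof.** *The event.* Let $J=[a,a']$. Apply Lemma 2(a) to $C_J$, with $\mathcal K=\prod_{t\in J}B(h_t(\mu_t),R+2)$, the balls $B(\mu_t,\sigma)$ for $a<t\le a'$, and $\tau=\sigma/(4L)$. Using Assumption 4, we obtain deterministic $\bar x,\bar y$ such that $|\bar y_t-\mu_t|\le\sigma/4$ and
$$
C_J(z,\bar y)-C_J(\bar x,\bar y)\ge\kappa\sum_{t=a+1}^{a'}|z_t-\bar x_t|^2\quad(z\in\mathcal K),\qquad\kappa=\frac\sigma{16L^3}.\tag{A.9}
$$
Set $\bar y_a=\mu_a$ and
$$
\mathcal B_J=\{|y_t-\bar y_t|\le\sigma/(2\ell)\text{ for all }t\in J\}.
$$
Assumption 1 gives the stated probability. On $\mathcal B_J$ we have $\prod_{t\in J}\mathcal Z_t=\mathcal K$.

*A common block.* Let $z$ be one of $x$, $x^*$ and $x^\circ$. Replacing $z$ by $\bar x$ on $J$ lowers its cost ($C_T$, or $C_W$ for $x^\circ$) by at most $D^2/\theta$, since $\Delta(x)<D^2/\theta$. Each of the at most two terms joining $J$ to its complement changes by at most $LD$. Replacing $y$ by $\bar y$ changes $C_J(z)-C_J(\bar x)$ by at most $L\sigma\le1$. Hence (A.9) gives
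$$
\kappa\sum_{t=a+1}^{a'}|z_t-\bar x_t|^2\le D^2/\theta+2LD+1.
$$
Put $\eta=\kappa/(4L)$ and $N_0=\lceil(D^2/\theta+2LD+1)/(\kappa\eta^2)\rceil$. Discard $a$ and all times at which one of the three paths is farther than $\eta$ from $\bar x$. At most $3N_0+1$ times are discarded. Some block $\{t:|t-t_0|\le2m+1\}\subset J$ therefore contains none of them.

*Convexity on the block.* On this block $\bar x_t$ is interior to $\mathcal Z_t$, as it is within $\eta<1$ of $x_t^*$. By (A.9), the Hessian of $C_J(\cdot,\bar y)$ at $\bar x$, in the states with $|t-t_0|\le2m$, is at least $2\kappa$ times the identity.

Take $m_0$ so large that $\sigma/(2\ell)\le\eta$. If we move every state of the block by at most $\eta$ and replace $\bar y$ by $y$, the Hessian of each term changes by at most $2\eta L$. Each state occurs in two terms, so the total change is at most $4\eta L=\kappa$. Since $\nabla C_T(x^*)=0$, it follows that
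$$
\Delta(z[t_0-j,t_0+j])\ge\frac\kappa2\sum_{|t-t_0|\le j}|z_t-x_t^*|^2\qquad(z\in\{x,x^\circ\},\ 1\le j\le2m).\tag{A.10}
$$

*Iteration.* Put $\beta_0=1-\kappa/(2L)$ and $S_m=\sum_{|t-t_0|\le m}|e_t|^2$. By (A.3), (A.10) and Lemma 5,
$$
(2m+1)\theta\Delta(x)<S_m\le(4m+1)D^2\beta_0^m+2\Delta(x)/\kappa.
$$
If $(2m_0+1)\theta\ge4/\kappa$, this gives $\Delta(x)+S_m\le Km\beta_0^m$.

For $x^\circ$, let $s=t_0-j$, $v=t_0+j$ and $e^\circ=x^\circ-x^*$. Replacing $x^\circ$ by $x^*$ strictly between $s$ and $v$ cannot lower $C_W$. The states at $s$ and $v$ are unchanged, so the linear terms in the $q_t$ cancel in this comparison. By (A.1),
$$
\sum_{t=s+1}^vq_t(x^\circ_{t-1},x^\circ_t)\le\tfrac L2(|e_s^\circ|^2+|e_v^\circ|^2).
$$
By (A.2), $\Delta(x^\circ[s,v])\le L(|e_s^\circ|^2+|e_v^\circ|^2)$. Now (A.10) and Lemma 5, with $A=0$, give $|e^\circ_{t_0}|^2\le Km\beta_0^m$. Take $t=t_0$ and any fixed $\beta\in(\beta_0,1)$. ∎

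**Lemma 7.** *If $I\subset[1,T]$ is an interval of $k$ points, then*
$$
\mathbb P(\text{some path is detached on }I)\le K\exp\big(-(\log k)^2/K\big).
$$

**Proof.** We may assume that $k$ exceeds a large constant. Let $m=\lfloor\sqrt{\log k}\rfloor$ and $N=m^4$.

*Regular windows.* Place at least $\sqrt k/3$ disjoint intervals $W$ in $I$. Each consists of a *core* of $8N+5$ points between two *flanks* of $\lceil\sqrt k\rceil$ points. The *inner core* is the core without its endpoints. By Lemma 3, there is a constant $\lambda_0\ge2$ such that $\mathbb P(\Lambda^W_{t-1}+\Lambda_t^W>\lambda_0)\le1/20$. Call $W$ *regular* if:

1. each flank contains an interval $J$, as in Lemma 6, for which $\mathcal B_J$ occurs;
2. $\Lambda_t^W\le N^2$ throughout the core;
3. at least $4N+1$ of the $8N+2$ pairs $(t-1,t)$ in the inner core satisfy $\Lambda_{t-1}^W+\Lambda_t^W\le\lambda_0$.

Condition 1 fails with probability at most $2\exp(-\lfloor\sqrt k/\ell\rfloor e^{-Km\log m})$. This tends to zero because $m\log m=o(\log k)$. Condition 2 fails with probability at most $K/N$. Condition 3 fails with probability at most $1/10$, by Markov's inequality. So each window is regular with probability at least $1/2$, and these events are independent.

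Put $\alpha=1/(4L\lambda_0^2)$. By Lemma 3, outside an event of probability at most
$$
2^{-\sqrt k/3}+Kk^2(1-\alpha/L)^N\le K\exp(-(\log k)^2/K),
$$
there is a regular window $W$, and also
$$
\sum_{t\in I}\Lambda_t\le(1-\alpha/L)^{-N}.\tag{A.11}
$$
Assume both, and suppose that $x$ is detached on $I$. We derive a contradiction.

*Closeness on the core.* Let $x^\circ$ minimize $C_W$. Lemma 6 gives $\Delta(x)\le K\beta^m$. It also gives a time in each flank, $t^-$ and $t^+$, at which $x$, $x^*$ and $x^\circ$ are within $K\beta^{m/2}$ of one another.

For $z\in\{x,x^*\}$, exchange the parts of $x^\circ$ and $z$ strictly between these times. Call the modified paths $z'$ and $z''$, respectively. Only the terms at the two junctions affect the sum of the costs, so
$$
C_W(z')-C_W(x^\circ)+C_T(z'')-C_T(z)\le2L\sum_{t\in\{t^-,t^+\}}|z_t-x_t^\circ|.
$$
Since $C_T(z'')-C_T(z)\ge-\Delta(z)$, we get $C_W(z')-C_W(x^\circ)\le K\beta^{m/2}$. By (A.8) and condition 2, both $x$ and $x^*$ lie within $\zeta=KN\beta^{m/4}$ of $x^\circ$ throughout the core. Note that $\zeta N^4\to0$ as $k\to\infty$.

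*Growth on the core.* In particular $\zeta<1$, so $x_t^\circ$ is interior to $\mathcal Z_t$ on the core. Let $H$ be half the Hessian form of $C_W$ at $x^\circ$, in the states of the inner core. By (A.8) and Assumption 3, $|u_t|^2/\Lambda_t^W\le H(u)\le L|u|^2$.

Lemma 4 gives $H(u)\ge\sum_t\kappa_t|u_t|^2$. By condition 2, $\kappa_t\ge1/(8LN^4)$ throughout the inner core. By condition 3, $\kappa_t\ge2\alpha$ at some times $t_{-2N}<\dots<t_{2N}$.

For $s<v$ in the inner core, the corresponding half Hessian of $C_T$ on the segment from $x^*$ to $x[s,v]$ differs from $H$ by at most $2L\zeta$ in norm. For large $k$ this is at most $\frac12\min_t\kappa_t$. Taylor's formula yields
$$
\Delta(x[t_{-j},t_j])\ge\alpha S_j,\qquad S_j=\sum_{|i|\le j}|e_{t_i}|^2,\quad1\le j\le2N.
$$

*Conclusion.* By (A.8), $S_{2N}\le\Delta(x)\sum_{t\in I}\Lambda_t$. Combining (A.3), Lemma 5 and (A.11), we obtain
$$
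(2N+1)\theta\Delta(x)<S_N\le(1+1/\alpha)\Delta(x).
$$
This is impossible once $(2N+1)\theta\ge1+1/\alpha$. ∎

### A.2. Main argument

Uniqueness was shown in Lemma 3. Inequality (4) is Lemma 1 with $s=0$ and $v=T+1$.

Fix $t\in[1,T]$. For $j\ge0$, let
$$
I_j^\pm=\{t\pm r:2^j\le r<2^{j+1}\}.
$$
No path is detached on an interval that leaves $[1,T]$, because $e$ vanishes outside $[1,T]$. Let $j_0\ge0$ be the least integer such that no path is detached on $I_j^+$ or on $I_j^-$ for any $j\ge j_0$. It depends only on the observations. By Lemma 7, $\mathbb P(j_0>j)\le K\exp(-j^2/K)$. Hence every moment of $2^{j_0}$ is bounded uniformly in $t$ and $T$.

Choose $s_j\in I_j^-$ and $v_j\in I_j^+$ to minimize $|\hat e|$ on these intervals, and put
$$
E_j=\Delta(\hat x[s_j,v_j]),\qquad\Theta_j=\sum_{|r-t|<2^{j+1}}\delta_r^2.
$$
The path $\hat x[s_{j+1},v_{j+1}]$ agrees with $\hat x$ on $I_j^\pm$. For $j\ge j_0$ it is detached on neither interval, so $|\hat e_{s_j}|^2$ and $|\hat e_{v_j}|^2$ are at most $\theta E_{j+1}$. Lemma 1 and the choice $\theta=1/(8K_0)$ give
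$$
E_j\le\tfrac14E_{j+1}+K_0\Theta_j\qquad(j\ge j_0).
$$
For large $j$, $E_j=\Delta(\hat x)$, so the remainder vanishes when we iterate. Applying (A.8) to $\hat x[s_{j_0},v_{j_0}]$, we obtain
$$
|\hat e_t|^2\le\Lambda_tE_{j_0}\le K_0\Lambda_t\sum_{i\ge0}4^{-i}\Theta_{j_0+i}.
$$
By Lemma 1, $\mathbb E[\Theta_j\mid y]\le K2^jM^{-1/n}$. This proves (2) with
$$
\Gamma_{t,T}=K\Lambda_t2^{j_0}.
$$
By Lemma 3, each moment of $\Lambda_t$ of order less than one is uniformly bounded. By Hölder's inequality, the same holds for $\Gamma_{t,T}$. Finally, Jensen's inequality gives $\mathbb E|\hat e_t|\le M^{-1/(2n)}\,\mathbb E\,\Gamma_{t,T}^{1/2}$, which is (3). ∎

## Appendix B. Proof of Proposition 2

Let $d=n$, and let the observations be independent standard Gaussian vectors. Draw $u_1,u_2,\dots$ independently and uniformly from $B(0,1)$, and set
$$
c_t(x,z,y)=\tfrac12|y-z|^2-\mathbf 1_{\{t\text{ even}\}}\big(\langle u_{t-1},x\rangle+\langle u_t,z\rangle\big).
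$$
For every value of $u$, Assumptions 1–4 hold with $h_t(y)=y$, $R=1$, $L=10$, $\sigma=1/10$ and a constant $F$ depending only on $n$. For even $T$,
$$
x_t^*=y_t+u_t,\qquad C_T(x)-C_T(x^*)=\tfrac12\sum_t|x_t-x_t^*|^2.
$$

Let $t$ be even. The pair $(\hat x_{t-1},\hat x_t)$ is one of the $M$ pairs formed at time $t$. These pairs and the observations are jointly independent of $(u_{t-1},u_t)$. A union bound therefore gives
$$
\mathbb P(|\hat e_{t-1}|\le\varepsilon,\ |\hat e_t|\le\varepsilon)\le M\varepsilon^{2n}.
$$
With $\varepsilon=(2M)^{-1/(2n)}$, we obtain $\mathbb E(|\hat e_{t-1}|+|\hat e_t|)\ge\varepsilon/2$. Summing over even $t$ shows that, for some fixed $u$,
$$
\frac1T\sum_t\mathbb E|\hat e_t|\ge\frac\varepsilon4\ge\frac{M^{-1/(2n)}}6.
$$
The bound on the cost follows from Jensen's inequality. ∎
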